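# The quantum statistical query complexity of finding a real period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis, Gilboa and McClean learn periodic neurons by running Hallgren's period finding algorithm with quantum statistical queries (QSQs), and ask whether their results extend to every periodic activation. We determine how far the period finding step extends. We consider flat input distributions and step activations with distinct values, whose period has size about $e^n$ and is known within a factor $3/2$. If the period is an integer, $O(n)$ QSQs find it. If it is real, QSQs on $O(n)$ qubits must be exponentially many or exponentially precise, even given a test for candidate periods. With the same test, Hallgren's algorithm needs only $\mathrm{poly}(n)$ quantum examples. Using smooth numbers, we also give an algorithm whose query count, inverse tolerance and qubit count are all $\exp(O(\sqrt{n\log n}))$. This is optimal up to the constant in the exponent, provided the Riemann zeta function has no zeros in some half-plane $\mathrm{Re}\,s>\Theta$ with $\Theta<1$. That hypothesis follows from the Riemann hypothesis, and a recent preprint gives an unconditional proof of it.

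## I. Introduction

A quantum statistical query returns the expectation of an observable on one copy of a quantum example state, up to a tolerance $\tau$ [2]. This is weaker than measuring the state, but many Fourier sampling algorithms survive the restriction. Parities, juntas and DNF formulas all remain learnable under the uniform distribution [2].

Lewis, Gilboa and McClean [1] bring this approach to periodic neurons $x\mapsto\tilde g(x^\intercal w)$, where $\tilde g$ is a cosine polynomial of constant degree. They recover each coordinate of $w$ from a period, which need not be an integer. They therefore replace Shor's algorithm [3] by Hallgren's [4], whose cost is polylogarithmic in the period however complicated the function is. They also ask whether arbitrary periodic activations can be handled. For their period finding step, the question becomes:

> *What does it cost to find the real period of a general periodic function with QSQs?*

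We show that Shor's problem has an efficient QSQ algorithm, while the cost of Hallgren's problem is controlled by the size of the Riemann zeta function. That cost depends on the number of qubits in the example state. The table summarizes our bounds on the number of queries $q$, for step activations with period between $A=e^n$ and $3A/2$.

| Period | Qubits | Upper bound | Lower bound |
|---|---|---|---|
| integer | $O(n)$ | $q=O(n)$ at $\tau=\Omega(1/\log n)$ | |
| real | $O(n)$ | $q=O(\tau^2A+n)$ | $q\ge\tau^2A^{\Omega(1)}$, and $q\ge\tau^2A^{1-o(1)}$ under the Lindelöf hypothesis |
| real | about $A^{1/u}$ | $q/\tau^2\le u^{O(u)}\,\mathrm{poly}(n)$ | $q/\tau^2\ge u^{\Omega(u)}/\mathrm{poly}(n)$, given a zero-free half-plane |

These bounds bear directly on Theorem 13 of [1], "Non-Uniform Period Finding". It asserts that two QSQs and a verification procedure find the period of a pseudoperiodic function with probability $\Omega(n^{-4})$. Its proof treats the oracle's reply as a measurement outcome, whereas Definition 1 of [1] returns an expectation value. Our unconditional bound shows that, for that oracle, the assertion fails and no algorithm with $\mathrm{poly}(n)$ queries of tolerance $1/\mathrm{poly}(n)$ can replace it.

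The closest earlier lower bound is due to Arunachalam, Havlíček and Schatzki [5]. They prove that the abelian hidden subgroup problem is hard for QSQs on coset states, and ask what happens for function states. We treat function states for the groups $\mathbb Z$ and $\mathbb R$, and obtain opposite answers. Hales [6] found another difference between these groups: in the oracle setting, a decision version of real period finding lies outside MA.

Several of our tools are established. We use the variance method of Kearns [7] and [5], Müntz's formula, and an argument of Littlewood [8, §§2.11, 14.2]. Rudin [9] and Marstrand [10] used multiplicative structure to show that averages of bounded functions along multiples can behave badly. Granville and Soundararajan [11] developed the link between large character sums and smooth numbers, which motivates our main algorithm.

## II. Results

### A. Problem definition

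Throughout, $A$ is a large integer and $n=\log A$. The letters $c,C$ denote positive constants that may change between occurrences.

**Definition 1 (Step activations).** The class $\mathcal G_A$ consists of the functions $g:\mathbb R\to[-1,1]$ with a period $S\in[A,3A/2]$ and the following structure. The circle $\mathbb R/S\mathbb Z$ is partitioned into half-open arcs, called *steps*, of length at most $1$. At most $A/20$ steps are shorter than $1$. The function is constant on each step, and its values on different steps differ by at least $A^{-3}$.

Such a $g$ has at most $2A$ steps and is a periodic neuron of weight $w=1/S$. To *find the period* means to output $\hat S$ with $|\hat S-S|\le1$. The restriction of $g$ to $\mathbb Z$ satisfies Hallgren's promise (Appendix A).

We follow the access model of [1]. Write $\lfloor\cdot\rfloor_M$ for rounding down to a multiple of $1/M$.

**Definition 2 (Queries).** A QSQ specifies integers $M_1,M_2\ge1$, an integer truncation $R\ge A$, a distribution $\varphi^2$ on $[-R,R)\cap M_1^{-1}\mathbb Z$, and an observable $O$ with $\|O\|\le1$. The distribution must be *flat*, meaning pointwise at most twice the uniform distribution. The reply is any number within $\tau$ of $\langle\psi|O|\psi\rangle$, where
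$$|\psi\rangle=\sum_x\varphi(x)\,|x\rangle\,\big|\lfloor g(x)\rfloor_{M_2}\big\rangle .$$
A *verification query* specifies a real $T$ and learns whether $|T-\ell S|<1$ for some $\ell\in\mathbb Z$.

Queries may be adaptive, and $M_1,M_2,R,\varphi$ may change from one query to the next. An algorithm must succeed for all valid replies. Our flatness condition is weaker than that of [1]. The state occupies $O(\log(RM_1M_2))$ qubits, and at least $\log R$ qubits. We do not count running time.

### B. QSQ hardness

Our strongest bound uses the following statement.

**Hypothesis Z.** There is a $\Theta<1$ such that $\zeta(s)\ne0$ whenever $\mathrm{Re}\,s>\Theta$.

The Riemann hypothesis gives $\Theta=1/2$. A recent preprint [12] proves Hypothesis Z with $\Theta=7/8$. We have not checked that proof, so we keep the hypothesis explicit.

**Theorem 1 (Hardness; Real Periods).** *Suppose an algorithm finds the period of every $g\in\mathcal G_A$ with probability at least $\rho>0$. Suppose it makes at most $q$ queries of the two kinds, where $q\ge1$, with tolerance $\tau\in(0,1]$ and truncation at most $R$. Then $q/(\rho\tau^2)$ is at least*

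- *(a) $A^{8/21-o(1)}$, if $R=O(A^2)$;*
- *(b) $c\,(\log R)^{-8}\exp\!\big(n^3/(81\log^2R)\big)$, for every $R$;*
- *(c) $A^{1-o(1)}$, if $R=A^{O(1)}$ and the Lindelöf hypothesis holds;*
- *(d) $c\,u^{cu}n^{-5}$, if $\log R\le A^{1/u}$ with $u\ge2$ and Hypothesis Z holds. Here $c$ depends on $\Theta$.*

Part (a) covers the truncation of order $A^2$ used in Theorem 13 of [1]. At that truncation, $\mathrm{poly}(n)$ queries of tolerance $A^{-1/6}$ succeed with probability at most $A^{-1/21+o(1)}$. Part (b) is exponential in $n$ for $O(n)$ qubits and superpolynomial for up to $n^{3/2-\epsilon}$ qubits. Under Hypothesis Z, part (d) gives $A^{\Omega(1/b)}$ for $n^b$ qubits.

The theorem also holds in $d$ dimensions under products of flat distributions, with $R$ replaced by $dR$ (Appendix B).

### C. Quantum algorithms

Our algorithms are unconditional. They use the uniform distribution and no verification queries.

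**Theorem 2 (Integer Periods).** *If $g\in\mathcal G_A$ has an integer period, then $O(n)$ QSQs of tolerance $c/\log n$ on $O(n)$ qubits find it exactly.*

**Theorem 3 (Real Periods; Few Qubits).** *For $0<\tau\le1/100$, the period of any $g\in\mathcal G_A$ can be found with $O(\tau^2A+n)$ QSQs of tolerance $\tau$ on $O(n)$ qubits.*

Under the Lindelöf hypothesis, Theorem 1(c) shows that this is optimal up to a factor $A^{o(1)}$. A wider truncation allows a much better algorithm.

**Theorem 4 (Real Periods; Many Qubits).** *Let $2\le u\le n/(40\log n)$. The period of any $g\in\mathcal G_A$ can be found with probability $1-o(1)$ using $u^{O(u)}n^6$ QSQs of tolerance $u^{-O(u)}n^{-2}$ on $O(A^{1/u})$ qubits.*

Define the *cost* of an algorithm as the maximum of $q$, $1/\tau$ and the number of qubits.

**Corollary 1.** *The period of any $g\in\mathcal G_A$ can be found with probability $2/3$ at cost $\exp(O(\sqrt{n\log n}))$. Under Hypothesis Z, cost $\exp(\Omega(\sqrt{n\log n}))$ is necessary.*

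*Proof.* Take $u=\sqrt{n/\log n}$. Both $A^{1/u}$ and $u^u$ have logarithm of order $\sqrt{n\log n}$. Theorem 4 gives the upper bound. Any algorithm either uses more than $A^{1/u}$ qubits or is subject to Theorem 1(d). ∎

## III. Discussion

The obstruction comes from using one copy per query. A Fourier sample is a random multiple $k/S$. For an integer $S$, the denominator of one sample often reveals $S$. For a real $S$, one sample is consistent with about $A$ periods, and Hallgren removes this ambiguity by taking the ratio of two samples. Corollary 1 measures the price of doing without that ratio.

Our lower bounds concern recovery of the weight when the activation is unknown and the norm of the weight is known within a factor $3/2$. They do not rule out learning the constant-degree neurons of known norm that are the main subject of [1]. They do limit any extension of its coordinatewise period finding to general activations.

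Two questions remain. First, what is the constant in the exponent of Corollary 1? Second, can the algorithm of Theorem 4 be given a running time comparable to its cost? Its classical part samples solutions of a simultaneous Diophantine approximation problem, and we give no efficient method for this.

## IV. Methods

### A. QSQ hardness

We choose $S$ uniformly and build $g$ from a stationary random partition. For fixed $S$, every query concentrates around its mean. Up to a known constant and a small error, this mean is a Riemann sum $S^{-1}\sum_kF(k/S)$, where $F$ depends only on the query.

A Riemann sum is a convolution on the multiplicative group of positive reals, and its Mellin multiplier is $\zeta(s)$. The truncation bounds the derivative of $F$, so the query effectively sees $\zeta$ only up to height $R$. Bounds on $\zeta$ then force the sum to be close to $\int F$ for most $S$. The oracle can therefore reply without revealing $S$. Appendix B gives the proof.

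### B. Quantum algorithms

A QSQ can average $\xi^{it}$ over Fourier samples $\xi=k/S$. The result is $S^{-it}$ times an average of $k^{it}$, which is usually too small to detect. We instead split the small primes into two classes. We choose a very large $s$ for which $p^{i(s+t)}$ is biased toward $1$ on the first class and $p^{is}$ is biased toward $1$ on the second.

Integers built from a single class then contribute coherently to the query at $s+t$ or to the query at $s$. Multiplying one reply by the conjugate of the other cancels the unknown phase $S^{-is}$. A Riesz product gives a distribution on $s$ under which all other contributions average out. Appendix C gives the proof.

# Appendices

## Appendix A: Preliminaries

### 1. Standard tools

Write $e(x)=e^{2\pi ix}$. For $0<v\le1$, the Fourier transform of $h\mapsto(v-|h|)_+$ is
$$\kappa_v(\xi)=\frac{\sin^2(\pi v\xi)}{(\pi\xi)^2}.$$
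Uniformly in $v$, both $|\kappa_v|$ and $|\kappa_v'|$ are at most $C(1+|\xi|)^{-2}$. Poisson summation gives
$$\sum_{\ell\in\mathbb Z}(v-|h-\ell S|)_+=\frac1S\sum_{k\in\mathbb Z}\kappa_v(k/S)\,e(kh/S).\tag{1}$$
In particular, $S^{-1}\sum_k\kappa_v(k/S)=v$.

For a bounded function $X$ of a Poisson process $\eta$ with intensity measure $\mathfrak m$, the Poincaré inequality [13, Theorem 18.7] states that
$$\operatorname{Var}X\le\int\mathbb E\big(X(\eta\cup\{z\})-X(\eta)\big)^2\,\mathfrak m(dz).\tag{2}$$

We use the following facts about $\zeta(s)$, with $s=\sigma+it$.

- For $0<\sigma<1$, we have $\int_0^\infty\{x\}x^{-s-1}dx=-\zeta(s)/s$, where $\{x\}$ is the fractional part [8, §2.1].
- For $1/2\le\sigma\le1$ and $|t|\ge3$, we have $|\zeta(s)|\le C|t|^{1/2}$. For $1/2\le\sigma<1$ and bounded $t$, we have $|\zeta(s)|\le C/(1-\sigma)$ [8].
- For $1/2\le\sigma\le1$ and $|t|\ge3$, Ford [14, Theorem 1] proves $|\zeta(s)|\le76.2\,|t|^{4.45(1-\sigma)^{3/2}}(\log|t|)^{2/3}$.
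- Bourgain [15] proves $|\zeta(\frac12+it)|\le|t|^{13/84+o(1)}$. The Lindelöf hypothesis replaces $13/84$ by $0$.

The Rudin–Shapiro signs $\epsilon_j=\pm1$ satisfy $|\sum_{j=1}^J\epsilon_je(j\theta)|\le5\sqrt J$ for all $J$ and $\theta$ [16]. We also use the prime number theorem, Mertens' estimates and the bound $\prod_{p\le y}p\le4^y$.

### 2. Hallgren's promise

Let $g\in\mathcal G_A$. It is injective on $\{0,\dots,\lfloor S\rfloor-1\}$, because steps are half-open and have length at most $1$.

Suppose an integer $k$ lies in a step of length $1$, and let $\ell\in\mathbb Z$. One of $k-\{\ell S\}$ and $k+1-\{\ell S\}$ lies in the same step. Hence $g(k)$ equals $g(k+\lfloor\ell S\rfloor)$ or $g(k+\lceil\ell S\rceil)$. At most $A/20+1$ integers in $[0,S]$ lie in shorter steps, so $g|_{\mathbb Z}$ is $(33/35)$-pseudoperiodic in the sense of [1, Definition 2].

Rounding with $M_2=A^3$ keeps the values distinct. By [4, Lemma 3.1], two Fourier samples and $O(n)$ verification queries therefore find $S$ with probability $\Omega(n^{-4})$. We use this fact only for comparison.

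## Appendix B: QSQ hardness

### 1. The hard distribution

Choose $S$ uniformly from $[A,3A/2]$. Place a Poisson process of rate $\lambda=1/60$ on $\mathbb R/S\mathbb Z$. Its points cut the circle into *blocks*. Starting from its left end, cut each block into steps of length $1$ and at most one shorter step.

Mark each Poisson point with a sequence of independent uniform values in $[-1,1]$, and assign these in order to the steps of its block. If there are no points, put $g=0$ and regard the circle as one block with no steps.

Except with probability $e^{-cA}$, the number of points is between $1$ and $A/20$. There are then at most $2A^2$ pairs of steps. The values of a pair are within $A^{-3}$ with probability at most $A^{-3}$. Thus $g\in\mathcal G_A$ with probability $1-O(1/A)$.

For $0<\delta\le1/2$, define
$$Z=\sup_{t\in\mathbb R}\frac{|\zeta(1-\delta+it)|}{1+|t|/R},\qquad V=\frac{n^2Z^2}{\delta A^{2\delta}}.$$
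The integral formula for $\zeta$ gives $Z\ge|\zeta(1-\delta)|\ge(1-\delta)/\delta\ge1$. Hence $V\ge n^2/A$.

**Proposition 1 (Concentration).** *Fix a QSQ with truncation at most $R$, and let $X=\langle\psi|O|\psi\rangle$. There is a real number $m$, depending only on the query, such that $\mathbb E(X-m)^2\le CV$.*

Since $V$ is nondecreasing in $R$, we may assume that the truncation equals $R$. The proof consists of three lemmas.

**Lemma 1 (Fluctuation at a fixed period).** $\operatorname{Var}(X\mid S)\le Cn^2/A$.

*Proof.* For a block $J$, let $P_J$ project onto the inputs with $x\bmod S\in J$, and put $p_J=\|P_J\psi\|^2$. The window $[-R,R)$ meets at most $2R/S+2\le4R/A$ copies of $J$. Each copy contains at most $M_1(|J|+1)$ grid points, and each point has mass at most $1/(RM_1)$. Therefore
$$p_J\le4(|J|+1)/A.\tag{3}$$

Adding a marked point inside $J$ changes $g$ only on $J$. It changes $\psi$ by a vector $\Delta=P_J\Delta$ with $\|\Delta\|^2\le2p_J$. The change in $X$ is at most $2\|\Delta\|\,\|P_JO\psi\|+\|\Delta\|^2$, so its square is at most
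$$16p_J\|P_JO\psi\|^2+8p_J^2.$$
We have $\sum_J\|P_JO\psi\|^2\le1$ and $\sum_Jp_J=1$. Hence (2) and (3) give
$$\operatorname{Var}(X\mid S)\le24\lambda\,\mathbb E\max_J|J|p_J\le\frac CA\,\mathbb E\max_J(|J|+1)^2 .$$

A block longer than $r\ge2$ contains a point-free open arc of length $r-1$ starting at one of $0,1,\dots,\lfloor S\rfloor$. This has probability at most $2Ae^{-\lambda(r-1)}$. The last expectation is therefore $O(n^2)$. ∎

**Lemma 2 (The mean is a Riemann sum).** *There are a real $m_0$ and a $C^1$ function $F:\mathbb R\to\mathbb R$, depending only on the query, such that*
$$\mathbb E[X\mid S]=m_0+\frac1S\sum_{k\in\mathbb Z}F(k/S)+O(1/A).$$
*Moreover, $|F(\xi)|\le C(1+|\xi|)^{-2}$ and $|F'(\xi)|\le CR(1+|\xi|)^{-2}$.*

*Proof.* Let $y,y'$ be independent uniform values, rounded with parameter $M_2$. On the input register, define the Hermitian contractions
$$B_0=\mathbb E\,(I\otimes\langle y|)\,O\,(I\otimes|y'\rangle),\qquad B_1=\mathbb E\,(I\otimes\langle y|)\,O\,(I\otimes|y\rangle).$$
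Put $B=B_1-B_0$ and $m_0=\langle\varphi|B_0|\varphi\rangle$. Different steps have independent values, so
$$\mathbb E[X\mid S]=m_0+\sum_{x,x'}\varphi(x)\varphi(x')B_{xx'}\Pr[x,x'\text{ lie in one step}\mid S]+O(e^{-cA}).\tag{4}$$

Let $\nu_S$ be the expected counting measure of step lengths, divided by $S$. By rotation invariance, the probability in (4) equals
$$\int\sum_\ell(v-|x'-x-\ell S|)_+\,\nu_S(dv).$$
Define $\varphi_\xi(x)=\varphi(x)e(\xi x)$ and $b(\xi)=\langle\varphi_\xi|B|\varphi_\xi\rangle$. Then $|b|\le2$, and $|b'|\le8\pi R$ because $|x|\le R$. By (1), the sum in (4) equals
$$\int\frac1S\sum_k\kappa_v(k/S)\,b(k/S)\,\nu_S(dv).\tag{5}$$
The integrand has absolute value at most $2$.

It remains to remove the dependence of $\nu_S$ on $S$. Let $N_r$ be the counting measure of step lengths in a block of length $r$. Its mass is at most $r+1$. Let $\mathcal E$ be exponential with rate $\lambda$. The Mecke formula [13, Theorem 4.1] says that, seen from a typical point, the other points form the same Poisson process. Hence $\nu_S=\lambda\,\mathbb EN_{\min(\mathcal E,S)}$.

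The measure $\nu=\lambda\,\mathbb EN_{\mathcal E}$ has mass at most $2$ and differs from $\nu_S$ by $O(e^{-cA})$ in total variation. Replace $\nu_S$ by $\nu$ in (5), and take $F(\xi)=b(\xi)\int\kappa_v(\xi)\,\nu(dv)$. ∎

**Lemma 3 (Riemann sums with a random mesh).** *Let $F\in C^1[0,\infty)$ satisfy $|F(\xi)|\le(1+\xi)^{-2}$ and $|F'(\xi)|\le R(1+\xi)^{-2}$. Put*
$$D(S)=\frac1S\sum_{k\ge1}F(k/S)-\int_0^\infty F.$$
*For $S$ uniform in $[A,3A/2]$, we have $\mathbb E|D(S)|^2\le6Z^2/(\delta A^{2\delta})$.*

*Proof.* Integrating by parts on each interval $[(k-1)/S,k/S]$ gives
$$S\,D(S)=\int_0^\infty\{S\xi\}F'(\xi)\,d\xi .$$
Let $\sigma=1-\delta$, $s=\sigma+it$ and $\tilde F(s)=\int_0^\infty F(\xi)\xi^{s-1}d\xi$. The integral $\int|F'|\xi^\sigma d\xi$ is finite, so Fubini's theorem yields Müntz's formula
$$\int_0^\infty D(S)S^{-s}\,dS=-\frac{\zeta(s)}s\int_0^\infty F'(\xi)\xi^s\,d\xi=\zeta(s)\tilde F(s).$$
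We have $|\zeta(s)|^2\le2Z^2(1+|s|^2/R^2)$. Applying Plancherel's theorem in logarithmic coordinates, first to $D$ and then to $F$ and $F'$, gives
$$\begin{aligned}
\int_0^\infty|D(S)|^2S^{2\delta}\frac{dS}S&=\frac1{2\pi}\int_{\mathbb R}|\zeta(s)\tilde F(s)|^2dt\\
&\le2Z^2\left(\int_0^\infty|F|^2\xi^{2\sigma-1}d\xi+\frac1{R^2}\int_0^\infty|F'|^2\xi^{2\sigma+1}d\xi\right)\\
&\le2Z^2\left(\frac12+\frac1{2\delta}\right)\le\frac{2Z^2}\delta .
\end{aligned}$$
On $[A,3A/2]$, the density $2/A$ is at most $3/S$, and $S^{2\delta}\ge A^{2\delta}$. The claim follows. ∎

*Proof of Proposition 1.* Take $m=m_0+\int_{\mathbb R}F$ with the notation of Lemma 2. Apply Lemma 3 to constant multiples of $F(\xi)$ and $F(-\xi)$. The term $k=0$ contributes $O(1/A)$. This bounds the mean square of $\mathbb E[X\mid S]-m$ by $CV$. Adding the conditional variance from Lemma 1 completes the proof. ∎

### 2. Proof of Theorem 1

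First consider a verification query. If $|T|<1$, the answer is always yes. If $1\le|T|<A-1$, it is always no. Otherwise the relevant positive integers $\ell$ lie between $2(|T|-1)/(3A)$ and $(|T|+1)/A$. These endpoints have ratio at most $2$, so the sum of $1/\ell$ over this range is at most $3/2$. Each $\ell$ accounts for a set of periods of length at most $2/\ell$. The answer is therefore yes with probability at most $6/A$.

Let the oracle answer a QSQ by $m$ whenever $|X-m|\le\tau$, and by $X$ otherwise. Fix the algorithm's random choices. Consider the reference run in which every QSQ receives its value $m$, and a verification query receives yes exactly when $|T|<1$. This run does not depend on $g$, so its output is correct with probability at most $4/A$.

By Proposition 1, Markov's inequality and a union bound, the actual run differs from the reference run with probability at most $q(CV/\tau^2+6/A)$. Averaging over the random choices gives $\rho\Pr[g\in\mathcal G_A]\le CqV/\tau^2$. Hence, for every $0<\delta\le1/2$,
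$$\frac q{\rho\tau^2}\ge\frac{c\,\delta A^{2\delta}}{n^2Z^2}.\tag{6}$$

**Parts (a) and (c).** Take $\delta=1/2$. Bourgain's bound gives $Z^2\le R^{13/42+o(1)}$, which is at most $A^{13/21+o(1)}$ in part (a). In part (c), the Lindelöf hypothesis gives $Z=A^{o(1)}$.

**Part (b).** Take $\delta=(n/(9\log R))^2\le1/81$. Then $R^{4.45\delta^{3/2}}\le A^{\delta/2}$. Ford's bound and the bound for small $|t|$ give $Z\le CA^{\delta/2}\log^2R$. The right side of (6) is therefore at least $cA^\delta(\log R)^{-8}$, as claimed.

**Part (d).** Increase $R$ so that $\log R=A^{1/u}$. Since $\log R\ge n$, we have $u\le n/\log n$. Put
$$a=\frac{1-\Theta}4,\qquad\delta=\frac{a\,u\log u}{2n}\le\frac a2 .$$
For $3\le|t|\le R^2$, we have $(\log|t|)^{2\delta/a}\le2u$. Lemma 6 in Appendix D and the bound for small $|t|$ give $|\zeta(1-\delta+it)|\le Cne^{Cu}$ for all $|t|\le R^2$. Larger $|t|$ contribute $O(1)$ to $Z$, because $|\zeta|\le C|t|^{1/2}$ there.

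Thus $Z\le Cne^{Cu}$. Also $A^{2\delta}=u^{au}$ and $\delta\ge c/n$. The right side of (6) is at least $c\,u^{au}e^{-Cu}n^{-5}\ge c\,u^{au/2}n^{-5}$. ∎

**Higher dimensions.** Take the neuron $g(x_1+\dots+x_d)$, whose weight is $(1,\dots,1)/S$, under a product of flat distributions. Inequality (3) follows by conditioning on $x_2,\dots,x_d$. In Lemma 2, use $\varphi_\xi(x)=\varphi(x)e(\xi\sum_jx_j)$, which gives $|b'|\le8\pi dR$. The rest of the proof is unchanged.

## Appendix C: Quantum algorithms

In this appendix $g\in\mathcal G_A$, the distribution is uniform, and $M_2=A^3$. Different steps therefore have orthogonal label states, which we write as $|g(x)\rangle$.

### 1. Averages over Fourier samples

Define
$$\kappa_g=\frac1S\sum_{\text{steps }I}\kappa_{|I|},\qquad\mu(k)=\frac1S\kappa_g(k/S).$$
By (1), $\mu$ is a probability distribution on $\mathbb Z$. There are at least $0.95S$ unit steps, and $\kappa_1\ge4/\pi^2$ on $[0,1/2]$. Thus
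$$\mu(k)\ge\frac1{4A}\qquad(0\le k\le S/2).\tag{7}$$

**Lemma 4 (Fourier averages).** *Let $f:\mathbb R\to[-1,1]$ be $L$-Lipschitz with $L\ge1$, and supported in $[0,1/2]$. Let $R\ge10A$. There is an observable of norm at most $1$, independent of $g$, whose expectation is*
$$\sum_k\mu(k)f(k/S)+O\!\left(M_1^{-1/2}+\sqrt{A/R}+\frac{L\log R}R\right).$$

*Proof.* Embed the input register in $L^2(\mathbb R)$ by $|x\rangle\mapsto\sqrt{M_1}\,\mathbf 1_{[x,x+1/M_1)}$. The observable is the compression of the Fourier multiplier $f$ to this subspace, tensored with the identity on the labels.

Choose an interval in $[-R,R)$ that starts at a step boundary and consists of $N=\lfloor2R/S\rfloor-1$ full periods. Let $\Psi(x)=(NS)^{-1/2}|g(x)\rangle$ on this interval, and $\Psi=0$ elsewhere. The window contains $O(R)$ step boundaries, and each affects one grid cell. Hence the embedded example state is within $O(M_1^{-1/2}+\sqrt{A/R})$ of $\Psi$ in norm.

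Orthogonality of the labels gives $\|\hat\Psi(\xi)\|^2=\kappa_g(\xi)\mathcal F_N(S\xi)$, where $\mathcal F_N(\theta)=N^{-1}|\sum_{j=0}^{N-1}e(j\theta)|^2$ is the Fejér kernel. The expectation in $\Psi$ is therefore
$$\int_{-1/2}^{1/2}\mathcal F_N(\theta)\,\frac1S\sum_k(f\kappa_g)\!\left(\frac{k+\theta}S\right)d\theta .$$
The function $f\kappa_g$ is $O(L)$-Lipschitz, and $O(S)$ terms are nonzero. Setting $\theta=0$ in the normalized sum changes it by $O(L|\theta|/S)$. Finally, $\int\mathcal F_N=1$ and $\int|\theta|\mathcal F_N=O((\log N)/N)$ over $[-1/2,1/2]$. ∎

### 2. Warmup

*Proof of Theorem 2.* For each binary position $j$, define $f_j$ on the reduced fractions in $[0,1/2]$ with denominator $b\le3A/2$. Its value is $0$ if $b<A$. Otherwise it is $+1$ or $-1$ according to the $j$th bit of $b$. Interpolate linearly and extend by zero. The result is $O(A^2)$-Lipschitz.

Every proper divisor of $S$ is less than $A$. Thus $f_j(k/S)$ vanishes unless $\gcd(k,S)=1$, and its nonzero values all record the $j$th bit of $S$. By the standard bound on Euler's function, at least $cA/\log n$ integers in $[1,S/2]$ are coprime to $S$.

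By (7), the sum $\sum_k\mu(k)f_j(k/S)$ has magnitude at least $c/\log n$. Lemma 4 with $M_1=A$ and $R=A^3$ lets us read its sign with one query. ∎

*Proof of Theorem 3.* Take $M_1=100$ and $R=10A$. For a grid point $h\in[A,3A/2]$, let $U_h$ translate the infinite input grid by $h$. Then $\chi(h)=\langle\psi|U_h|\psi\rangle$ is the fraction of window points $x$ for which $x+h$ is in the window and $g(x+h)=g(x)$.

If $|h-S|\ge1$, then $\chi(h)=0$. If $|h-S|\le1/100$, then $\chi(h)\ge3/4$. Indeed, at most $150A$ of the $2000A$ points leave the window. There are at most $42A$ relevant step boundaries, and each spoils at most two points.

Put $J=\lfloor(100\tau)^{-2}\rfloor$. Partition the candidates $h$ into $O(A/J+1)$ progressions with difference $2$ and at most $J$ terms. For a progression $(h_j)$, query the compression to the window of
$$\frac1{10\sqrt J}\sum_j\epsilon_j(U_{h_j}+U_{-h_j}).$$
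The Rudin–Shapiro bound shows that its norm is at most $1$. Its expectation is $(5\sqrt J)^{-1}\sum_j\epsilon_j\chi(h_j)$, in which at most one term is nonzero. One query therefore gives $\max_j\chi(h_j)$ within $1/20$.

Some progression has estimate at least $0.7$. Bisecting such a progression with $O(n)$ further queries locates its nonzero term, which satisfies $|h-S|<1$. ∎

### 3. General case

Fix $u$ as in Theorem 4, and put
$$y=2A^{1/u},\qquad K=A/5,\qquad T=16^y.$$
Note that $y\ge n^{40}$. List the primes up to $y$ in order, and assign them alternately to sets $\mathcal P_1$ and $\mathcal P_2$. Let $\mathcal N_j$ be the set of squarefree products of primes in $\mathcal P_j$, and let $\omega(k)$ count the prime factors of $k$.

Fix a Lipschitz function $W:\mathbb R\to[0,1]$ that equals $1$ on $[2/15,0.21]$ and vanishes outside $[0.1,0.23]$. Define
$$h_k=\mu(k)W(k/S),\qquad H(s)=\sum_{k\ge1}h_k\,(k/S)^{is}\quad(s\in\mathbb R).$$
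Then $|H|\le1$. Also $h_k=0$ for $k\ge1.8K$, and (7) gives $h_k\ge1/(4A)$ for $K\le k\le1.05K$.

The triangle function $\Gamma(x)=(1-10|x|)_+$ is the characteristic function of a probability density. Let $\alpha$ and $\beta$ have this density, let $s$ be uniform on $[-T,T]$, and take all three independent. For real $t$, define
$$\begin{aligned}
\Pi&=\prod_{p\in\mathcal P_1}\big(1+\cos((s+t+\alpha)\log p)\big)\prod_{p\in\mathcal P_2}\big(1+\cos((s+\beta)\log p)\big),\\
Y&=H(s+t)\,\overline{H(s)}\,K^{i(\alpha-\beta)}.
\end{aligned}$$
The weight $\Pi$ is nonnegative and does not depend on $g$.

**Lemma 5 (Isolating the phase).** *Put $\gamma_0=u^{-Cu}n^{-2}$ for a sufficiently large absolute constant $C$. There is a real $\gamma\in[\gamma_0,1]$ such that, uniformly in $t$,*
$$\frac{\mathbb E[\Pi Y]}{\mathbb E\,\Pi}=\gamma S^{-it}+o(\gamma_0).$$

*Proof.* For $\varepsilon\in\{0,\pm1\}^{\mathcal P_1\cup\mathcal P_2}$, write $|\varepsilon|=\sum_p|\varepsilon_p|$ and $r_j=\prod_{p\in\mathcal P_j}p^{\varepsilon_p}$. Expanding the product gives
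$$\Pi=\sum_\varepsilon2^{-|\varepsilon|}\,r_1^{-i(s+t+\alpha)}\,r_2^{\,i(s+\beta)}.$$
Consequently,
$$\mathbb E[\Pi Y]=\sum_{k,k',\varepsilon}\frac{h_kh_{k'}}{2^{|\varepsilon|}}\left(\frac k{Sr_1}\right)^{it}\Gamma\!\left(\log\frac{r_1}K\right)\Gamma\!\left(\log\frac{r_2}K\right)\mathbb E\left[\left(\frac{kr_2}{k'r_1}\right)^{is}\right].$$

The rational number $r=kr_2/(k'r_1)$ has numerator and denominator at most $A4^y$. If $r\ne1$, then $|\mathbb E\,r^{is}|\le1/(T|\log r|)\le A4^y/T$. Since $\sum_\varepsilon2^{-|\varepsilon|}\le2^y$, these terms contribute at most $A2^{-y}$ in total. This is $o(\gamma_0)$, because $u\log u\le n$ implies $\gamma_0\ge A^{-O(1)}$. The same estimate gives $\mathbb E\,\Pi=1+o(\gamma_0)$.

Now consider a nonzero term with $r=1$, so that $k/k'=r_1/r_2$. The factors $\Gamma$ force $r_1,r_2>0.9K$. Let $[k]_j$ be the largest divisor of $k$ composed of primes in $\mathcal P_j$. Unique factorization gives $[k]_1=r_1[k']_1>0.9K$. Since $k<1.8K$, we must have $k=[k]_1$. Likewise $k'=[k']_2$. Hence $[k']_1=[k]_2=1$, and so $k=r_1$ and $k'=r_2$.

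Every such term has phase exactly $S^{-it}$. Their sum is $\gamma_1\gamma_2S^{-it}$, where
$$\gamma_j=\sum_{k\in\mathcal N_j}h_k\,2^{-\omega(k)}\,\Gamma\!\left(\log\frac kK\right)\ \ge\ \frac1{8A}\sum_{k\in\mathcal N_j\cap[K,1.05K]}2^{-\omega(k)}.$$
Clearly $\gamma_j\le1$, and Lemma 7 in Appendix D gives $\gamma_j\ge u^{-O(u)}/n$. Take $\gamma=\gamma_1\gamma_2$. ∎

*Proof of Theorem 4.* Take $R=\lceil32^y\rceil$, $M_1=\lceil\gamma_0^{-3}\rceil$ and $\tau=c\gamma_0$. The state has $O(y)$ qubits. Apply Lemma 4 to the real and imaginary parts of $W(\xi)\xi^{is}$. For any $|s|\le2T$, two queries determine $H(s)$ within $2\tau+o(\gamma_0)$.

Fix $1\le t\le2A$. Draw $O(n\gamma_0^{-2})$ independent triples $(s,\alpha,\beta)$ from their distribution reweighted by $\Pi/\mathbb E\,\Pi$. For each triple, estimate $Y$ with four queries, and average the estimates.

Since $|Y|\le1$, Hoeffding's inequality applies to the exact values of $Y$. Together with Lemma 5, it shows that for small enough $c$ the computed average is within $\gamma_0/20$ of $\gamma S^{-it}$, except with probability $1/A$. Its argument gives $t\log S$ modulo $2\pi$ within $0.1$.

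Repeat this for $t=1,2,4,\dots,2^{\lceil\log_2A\rceil}$, as in Kitaev's phase estimation [17]. Initially $\log S$ is confined to an interval of length $\log(3/2)$. If $\log S$ is known within $0.1/t$, the next estimate determines it within $0.1/(2t)$. At the end we know $\log S$ within $0.1/A$, and hence $S$ within $1$.

The number of queries is $O(n^2\gamma_0^{-2})=u^{O(u)}n^6$, and the failure probability is $O(n/A)$. ∎

## Appendix D: Number-theoretic bounds

The first bound is Littlewood's argument, applied to a general zero-free half-plane.

**Lemma 6.** *Assume Hypothesis Z and put $a=(1-\Theta)/4$. For $0<\delta\le a$ and $|t|\ge t_0$,*
$$|\zeta(1-\delta+it)|\le(\log\log|t|)\exp\!\big(C(\log|t|)^{2\delta/a}\big),$$
*where $t_0$ and $C$ depend only on $\Theta$.*

*Proof.* Necessarily $\Theta\ge1/2$, so $a\le1/8$. Apply the Borel–Carathéodory theorem to $\log\zeta$ on concentric discs of radii $1+3a$ and $1+2a$, centered on the line $\mathrm{Re}\,z=2$. This gives $\log\zeta(z)=O(\log|\mathrm{Im}\,z|)$ for $\mathrm{Re}\,z\ge1-2a$ and $|\mathrm{Im}\,z|\ge10$.

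Put $s=1-\delta+it$, $x=\lfloor(\log|t|)^{2/a}\rfloor+1/2$ and $b=\delta+1/\log x$. The truncated Perron formula [8, Lemma 3.12] gives
$$\sum_{p^j\le x}\frac1{jp^{js}}=\frac1{2\pi i}\int_{b-ix}^{b+ix}\log\zeta(s+z)\,\frac{x^z}z\,dz+O(1).$$
Move the contour to $\mathrm{Re}\,z=-a$. The residue is $\log\zeta(s)$. The vertical side contributes $O(x^{-a}\log|t|\log x)$, and the horizontal sides contribute $O(x^{\delta-1}\log|t|)$. Both are $O(1)$, as is the contribution of the prime powers with $j\ge2$.

By convexity, $p^\delta\le1+x^\delta\log p/\log x$ for $p\le x$. Mertens' estimates now give
$$\log|\zeta(s)|\le\sum_{p\le x}p^{\delta-1}+O(1)\le\log\log x+O(x^\delta).$$
Exponentiating proves the claim. ∎

**Lemma 7.** *In the notation of Appendix C.3, for $j=1,2$,*
$$\sum_{k\in\mathcal N_j\cap[K,1.05K]}2^{-\omega(k)}\ge\frac{A\,u^{-Cu}}n .$$

*Proof.* The reciprocals of the primes in $(A^{1/(8u)},A^{1/(4u)}]$ sum to $\log2+o(1)$. Because the primes were assigned alternately, those in $\mathcal P_j$ contribute at least $1/4$. Cover this range by $O(u)$ intervals $(z^{1-1/(8u)},z]$, with $z$ in the same range. In one of these intervals, the primes of $\mathcal P_j$ have reciprocal sum $\Sigma\ge c/u$. All of them exceed $A^{1/(16u)}\ge n^{5/2}$.

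Put $v=\lfloor\log K/\log z\rfloor-2$, so that $1\le v\le8u$. Let $m$ range over the products of $v$ distinct primes from this collection. Since $v\,n^{-5/2}\le\Sigma/2$ for large $n$,
$$\sum_m\frac1m\ge\frac{(\Sigma/2)^v}{v!}.$$

Each $m$ lies in $(z^{v-1},z^v]$, so $z^2\le K/m\le z^4\le A^{1/u}$. By the prime number theorem, $[K/m,1.05K/m]$ contains at least $cK/(mn)$ primes $p\in\mathcal P_j$. These primes exceed $z$. The products $mp$ are therefore distinct elements of $\mathcal N_j\cap[K,1.05K]$, each with $v+1$ prime factors. The required sum is at least
$$2^{-v-1}\,\frac{cK}n\,\frac{(\Sigma/2)^v}{v!}\ge\frac{A\,u^{-Cu}}n .\qquad∎$$
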